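# Evolution of Mining Pools without Fork Loss: A Short Proof by Monotone Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Yu, Wu and Wu modeled the choice of a mining pool under temporary forks as an evolutionary game. Their main equilibrium theorem concerns any number of pools with distinct hash rate specifications when forks cause no loss, that is, when the delay is zero or uncle blocks are paid in full. We give a short, elementary proof. One sign rule identifies the neutrally stable states. The same rule makes all partial sums of the population vector move in one direction, which gives convergence and stability. One clause of the original theorem, asymptotic stability of each interior equilibrium, is false for three or more pools. We prove it for two pools and prove the correct setwise statement for any number. We also give short proofs, with small corrections, of the companion theorems on equal specifications with positive fork loss and on two pools.

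## 1 Introduction

In a proof-of-work blockchain, miners join pools and move when another pool pays better. Blocks found at nearly the same time create a temporary fork, and large pools lose such races less often than small ones. Chen et al. [1] built this effect into the pool selection game of Liu et al. [2] and asked which distributions of miners are stable.

We take Theorem 5 of [1] as the main theorem, since it is the one that covers arbitrarily many pools with different specifications. It assumes that forks cause no loss. Its proof treats three ranges of the block reward separately. It then studies the principal minors of a Jacobian through a rank-one determinant formula.

Our proof rests on one observation. Order the pools by the hash rate they require, and consider the fraction of miners in the first $k$ pools. Along a trajectory, these fractions either all rise or all fall. So the trajectory converges, and the distance it travels equals the change in the mean hash rate. That change is small if the trajectory starts near an equilibrium.

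The contributions are as follows.

- We prove the main theorem without linearization, an entropy function, an invariance principle or an explicit solution. The proof is Appendix E, and it uses no other theorem of this paper or of [1].
- We correct one clause. With three or more pools and an intermediate reward, the equilibria form a continuum, so none is asymptotically stable by itself. We prove that each is Lyapunov stable, that their set is asymptotically stable, and that the interior equilibria are exactly the limits of interior trajectories.
- We reprove the other four theorems of [1], correcting a sign and a boundary case in the two-pool theorem. We also show that, with positive fork loss, a neutrally stable state occupies at most two pools.

Our theorems are numbered as in the arXiv version of [1], to which all comparisons refer. Section 2 recalls the reward model, and Section 3 states the equilibrium results. Section 4 discusses earlier work, and Section 5 concludes. The proofs are in the appendices.

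## 2 Mining Rewards under Temporary Forks

There are $N$ miners and $M\ge2$ pools, and pool $i$ holds a fraction $x_i$ of the hash rate. Blocks arrive at rate $\lambda>0$ and propagate with delay $\tau\ge0$. An accepted block earns $R>0$. An uncle block, which is the loser of a fork, earns $\theta R$ with $\theta\in[0,1]$.

In the model of [1], a block of pool $i$ becomes an uncle with probability

$$P_i^{\rm uncle}=\frac{1-e^{-\lambda\tau}}{2}\sum_{j\ne i}x_j(1-x_i+x_j).\tag{1}$$

This formula is derived there by an approximation, and we take it as the definition of the model. We call

$$\kappa=(1-\theta)(1-e^{-\lambda\tau})$$

the *fork loss*. It vanishes exactly when $\tau=0$ or $\theta=1$.

**Theorem 1.** *The expected reward of pool $i$ is*

$$Y_i=x_iR\bigl(1-(1-\theta)P_i^{\rm uncle}\bigr)=x_iR\Bigl(1-\frac{\kappa}{2}\bigl(1-2x_i+\|\mathbf x\|_2^2\bigr)\Bigr).$$

See Appendix A for the proof.

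## 3 Equilibria of the Pool Selection Game

### 3.1 Game Model

Pool $i$ requires hash rate $\omega_i>0$, its *specification*, from each member. A unit of hash rate costs $p>0$. A state is a point $\mathbf r$ of the probability simplex $\Delta\subset\mathbb R^M$, where $r_i$ is the fraction of miners in pool $i$. The vertices of $\Delta$ are $\mathbf e_1,\dots,\mathbf e_M$. Pool $i$ is *occupied* if $r_i>0$, and a state is *interior* if every pool is occupied.

The mean hash rate and the hash rate fractions are

$$W=W(\mathbf r)=\sum_i\omega_ir_i,\qquad x_i=\frac{\omega_ir_i}{W}.$$

A member of pool $i$ receives $Y_i/(Nr_i)-p\omega_i$. Extended continuously to $r_i=0$, this payoff is

$$y_i(\mathbf r)=\frac{R\omega_i}{NW}\Bigl(1-\frac{\kappa}{2}\bigl(1-2x_i+\|\mathbf x\|_2^2\bigr)\Bigr)-p\omega_i.\tag{2}$$

The population follows the replicator dynamics

$$\dot r_i=r_i\bigl(y_i(\mathbf r)-\mathbf r\cdot\mathbf y(\mathbf r)\bigr).\tag{3}$$

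The vector field is smooth, so solutions are unique. They remain in $\Delta$, and the set of occupied pools does not change in finite time.

A state $\mathbf r^*$ is an *evolutionarily stable strategy* (ESS) if, for each $\mathbf r'\ne\mathbf r^*$ and all small $\epsilon>0$,

$$(\mathbf r^*-\mathbf r')\cdot\mathbf y\bigl((1-\epsilon)\mathbf r^*+\epsilon\mathbf r'\bigr)>0.\tag{4}$$

It is a *neutrally stable strategy* (NSS) if the same holds with $\ge$. Our proofs also apply if the threshold for $\epsilon$ must be independent of $\mathbf r'$.

A point or closed set is *Lyapunov stable* if trajectories that start close enough to it stay as close as desired. It is *asymptotically stable* if, in addition, all trajectories that start close enough tend to it.

### 3.2 Equilibrium Analysis

We begin with positive fork loss.

**Theorem 2.** *Let $\kappa>0$. An NSS occupies at most two pools, and if it occupies two, their specifications differ. If all specifications are equal, the ESSs are exactly $\mathbf e_1,\dots,\mathbf e_M$.*

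The proof is in Appendix B. The last assertion is Theorem 2 of [1]. It needs $\kappa>0$, since otherwise all pools pay the same.

Next let $M=2$ and $\delta=\omega_1-\omega_2>0$. We describe a state by $r=r_1$, so that $W=\omega_2+\delta r$. Define the cubic

$$Q(r)=-Np\delta W^3+R\Bigl(\delta+\frac{\kappa\omega_1\omega_2}{\delta}\Bigr)W^2-\frac{R\kappa\omega_1^2\omega_2^2}{\delta}.$$

**Theorem 3.** *For two pools with $\omega_1>\omega_2$, an ESS always exists.*

1. *If $pN\omega_1<R+R\kappa\omega_2/\delta$, then $r^*=1$ is an ESS.*
2. *If $pN\omega_2>R-R\kappa\omega_1/\delta$, then $r^*=0$ is an ESS.*
3. *If neither condition holds, the unique ESS is the largest root of $Q$ in $[0,1]$. It lies in $(0,1)$ if both reverse inequalities are strict.*

The proof is in Appendix C. Expanding $Q$ in powers of $r$ gives the cubic of [1], except that the leading coefficient is $-Np\delta^4$ rather than $Np\delta^4$. In case 3, equality can put the ESS at an endpoint, which the statement in [1] excludes. Cases 1 and 2 can occur together.

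**Theorem 4.** *For two pools with $\omega_1>\omega_2$, let $\theta\to1$ with the other parameters fixed. Then any choice of ESSs converges to*

$$r_0=\begin{cases}1,&R\ge pN\omega_1,\\ 0,&R\le pN\omega_2,\\ (R-pN\omega_2)/(pN\delta),&\text{otherwise.}\end{cases}$$

The proof is in Appendix D.

We now state the main theorem. For $\omega_1>\dots>\omega_M$, let $w^*$ be the point of $[\omega_M,\omega_1]$ nearest to $R/(pN)$, and put

$$E=\{\mathbf r\in\Delta: W(\mathbf r)=w^*\}.$$

**Theorem 5.** *Let $\omega_1>\dots>\omega_M$, and suppose that $\tau=0$ or $\theta=1$. Then the set of NSSs is the nonempty set $E$.*

1. *If $R\ge pN\omega_1$, then $E=\{\mathbf e_1\}$, and $\mathbf e_1$ is an ESS.*
2. *If $R\le pN\omega_M$, then $E=\{\mathbf e_M\}$, and $\mathbf e_M$ is an ESS.*
3. *If $pN\omega_M<R<pN\omega_1$, then $E=\{\mathbf r\in\Delta:\sum_ir_i\omega_i=R/(pN)\}$. The limits of interior trajectories are exactly the interior states in $E$. For $M=2$, the single point of $E$ is an asymptotically stable ESS. For $M\ge3$, no point of $E$ is an ESS or is asymptotically stable.*

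*In all three cases, every point of $E$ is Lyapunov stable and every trajectory converges. The limit lies in $E$ whenever the initial state is interior or sufficiently close to $E$. In particular, the set $E$ is asymptotically stable.*

The proof is in Appendix E. Together, Theorems 2 and 5 give the following contrast.

**Insight 1.** *Without fork loss, and with distinct specifications and an intermediate reward, all pools can coexist in a neutrally stable state. With any positive fork loss, at most two can.*

### 3.3 A Three-Pool Example

Theorem 5(3) of [1] calls the interior states in $E$ asymptotically stable. To see that this fails for individual states, take $\kappa=0$, $\boldsymbol\omega=(3,2,1)$ and $R=2pN$. At each state

$$(s,\,1-2s,\,s),\qquad 0<s<\tfrac12,$$

all three payoffs vanish. A small change of $s$ therefore gives another rest point, which never returns to the first.

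The computation in Appendix F of [1] omits the term $r_i\,\partial y_i/\partial r_j$ from the off-diagonal entries of the Jacobian. With that term restored, the Jacobian has rank at most one on $E$. It is therefore not negative definite when $M\ge3$.

## 4 Related Work

**Mining pool games.** Liu et al. [2] introduced the pool selection game and analyzed two pools. The fork model and the original forms of Theorems 1–5 are due to Chen et al. [1]. The factorization (7) below is already present in their case-by-case computations. We use it once for all cases, and it also gives the converse, that no state outside $E$ is an NSS. We know of no later proof written for their Theorem 5.

**Aggregative and stable games.** When $\kappa=0$, the game has the concave potential $(R/N)\log W-pW$. It thus belongs to the classes studied by Sandholm [3], Hofbauer and Sandholm [4], and Lahkar [5]. The usual route to stability in such games uses a potential or relative entropy as a Lyapunov function, followed by an analysis of limit sets. Setwise evolutionary stability goes back to Thomas [6]; see also [7]. Stability of $E$ is therefore to be expected from general theory. Our contribution is a direct proof that needs none of that theory.

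**Replicator equations of rank one.** The closest dynamical analysis is that of Karev, Novozhilov and Berezovskaya [8, Section 3.3]. They solve replicator equations with a rank-one matrix through exponential weights and an auxiliary differential equation. They obtain convergence and note the continuum of equilibria. After a change of time, (3) with $\kappa=0$ is such an equation. Partial sums avoid the auxiliary equation and give Lyapunov stability, including at the boundary, in the same step as convergence.

**Continua of equilibria.** Deducing convergence and stability from the length of orbits is a principle developed by Bhat and Bernstein [9]. Estimate (10) is an instance in which the length is known exactly. The metric used there is the Wasserstein distance on the line [10], and (9) is a case of Price's covariance identity [11]. We verify directly what we need of both.

## 5 Conclusion

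For distinct specifications and zero fork loss, the sign of one scalar function determines the neutrally stable states and makes every partial sum monotone. This proves the main theorem of [1], with asymptotic stability understood setwise when the equilibria form a continuum. We have not determined the global dynamics for three or more pools with positive fork loss.

## Appendix A: Proof of Theorem 1

Pool $i$ finds a block with probability $x_i$. The block earns $\theta R$ with probability $P_i^{\rm uncle}$ and $R$ otherwise, which gives the first formula. The second follows from

$$\sum_{j\ne i}x_j(1-x_i+x_j)=(1-x_i)^2+\|\mathbf x\|_2^2-x_i^2=1-2x_i+\|\mathbf x\|_2^2.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

By (2),

$$y_i(\mathbf r)=\omega_iG(\mathbf r)+\frac{R\kappa}{NW^2}\,\omega_i^2r_i,\tag{5}$$

where $G$ does not depend on $i$.

Suppose that $\mathbf r^*$ occupies at least three pools, or two with equal specifications. Then some $\mathbf v\ne0$ supported on these pools satisfies $\sum_i v_i=\sum_i\omega_iv_i=0$. Choose its sign so that $\sum_i\omega_i^2r_i^*v_i\ge0$, and scale it so that $\mathbf r'=\mathbf r^*+\mathbf v\in\Delta$. For $0<\epsilon<1$,

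$$\mathbf v\cdot\mathbf y(\mathbf r^*+\epsilon\mathbf v)=\frac{R\kappa}{NW^2}\sum_i\omega_i^2v_i(r_i^*+\epsilon v_i)>0.$$

Hence $\mathbf r^*$ is not an NSS.

With equal specifications, only the vertices remain. Let $\mathbf r=(1-\epsilon)\mathbf e_i+\epsilon\mathbf r'$ with $\mathbf r'\ne\mathbf e_i$ and $0<\epsilon<1/2$. Then $r_i>r_j$ for all $j\ne i$, so (5) gives $y_i(\mathbf r)>y_j(\mathbf r)$. This implies (4). $\blacksquare$

## Appendix C: Proof of Theorem 3

Put $h(r)=y_1-y_2$. The left side of (4) is then $(r^*-r')\,h((1-\epsilon)r^*+\epsilon r')$. By (2),

$$h=\frac{R}{NW}\bigl(\delta-\kappa(\omega_1x_2^2-\omega_2x_1^2)\bigr)-p\delta.$$

Substituting $x_i=\omega_ir_i/W$ and using $\delta\bigl(\omega_2(1-r)^2-\omega_1r^2\bigr)=\omega_1\omega_2-W^2$ gives

$$h=\frac RN\Bigl(\delta+\frac{\kappa\omega_1\omega_2}{\delta}\Bigr)\frac1W-\frac{R\kappa\omega_1^2\omega_2^2}{N\delta}\,\frac1{W^3}-p\delta=\frac{Q(r)}{NW^3}.\tag{6}$$

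In particular,

$$h(1)=\frac{R(\delta+\kappa\omega_2)}{N\omega_1}-p\delta,\qquad h(0)=\frac{R(\delta-\kappa\omega_1)}{N\omega_2}-p\delta.$$

The conditions of cases 1 and 2 say that $h(1)>0$ and $h(0)<0$, respectively. Both cases follow by continuity.

In case 3 we have $h(0)\ge0\ge h(1)$, so $h$ has a largest zero $r^*$ in $[0,1]$, and $h<0$ on $(r^*,1]$. Moreover, $h>0$ on $(0,r^*)$. For $\kappa>0$ this holds because (6) is strictly concave in $1/W$ and $h(0)\ge0=h(r^*)$. For $\kappa=0$ it holds because $h$ is strictly decreasing in $r$.

Thus $(r^*-r')h(r)>0$ whenever $r$ lies strictly between $r^*$ and $r'$. This shows that $r^*$ is an ESS and that no $r'\ne r^*$ is one. If $h(0)>0>h(1)$, then $r^*\in(0,1)$. $\blacksquare$

## Appendix D: Proof of Theorem 4

Write $h_\kappa$ for (6). As $\theta\to1$ we have $\kappa\to0$, so $h_\kappa\to h_0=\delta(R/(NW)-p)$ uniformly on $[0,1]$.

Let $r_\kappa$ be an ESS. Letting $\epsilon\to0$ in (4) gives $(r_\kappa-r_0)h_\kappa(r_\kappa)\ge0$. So every accumulation point $s$ satisfies $(s-r_0)h_0(s)\ge0$. But $h_0$ is positive on $[0,r_0)$ and negative on $(r_0,1]$. Hence $s=r_0$. $\blacksquare$

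## Appendix E: Proof of Theorem 5

Since $\kappa=0$, the payoffs are $y_i=\omega_i\,g(W)$, where $g(w)=R/(Nw)-p$. The function $g$ is strictly decreasing and vanishes at $R/(pN)$. This gives the **sign rule**:

> For $w\in[\omega_M,\omega_1]$ with $w\ne w^*$, the number $g(w)$ has the same sign as $w^*-w$.

The descriptions of $E$ in the three cases are immediate from its definition.

### E.1 Neutral Stability

For all states $\mathbf a,\mathbf b,\mathbf r$,

$$(\mathbf a-\mathbf b)\cdot\mathbf y(\mathbf r)=\bigl(W(\mathbf a)-W(\mathbf b)\bigr)\,g(W(\mathbf r)).\tag{7}$$

Let $\mathbf a\in E$, and let $\mathbf r$ lie strictly between $\mathbf a$ and $\mathbf b$. If $\mathbf b\in E$, then (7) is zero. If $\mathbf b\notin E$, both factors have the sign of $w^*-W(\mathbf b)$, so (7) is positive.

Taking $\mathbf r$ near $\mathbf a$ shows that $\mathbf a$ is an NSS, and that it is an ESS exactly when $E=\{\mathbf a\}$. Taking $\mathbf r$ near $\mathbf b$ shows that no $\mathbf b\notin E$ is an NSS.

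### E.2 Convergence and Lyapunov Stability

Equation (3) becomes

$$\dot r_i=r_i(\omega_i-W)\,g(W).\tag{8}$$

Every point of $E$ is a rest point, since it is a vertex or has $g(W)=0$. By uniqueness, a trajectory that starts outside $E$ never meets $E$. Along such a trajectory $w^*-W$ keeps its sign, and therefore so does $g(W)$.

For $1\le k<M$, let $S_k=r_1+\dots+r_k$. Substitute $\omega_i-W=\sum_jr_j(\omega_i-\omega_j)$ in (8) and sum over $i\le k$. The terms with $j\le k$ cancel in pairs, leaving

$$\dot S_k=g(W)\sum_{i\le k<j}r_ir_j(\omega_i-\omega_j).\tag{9}$$

The sum is nonnegative. So the bounded functions $S_k$ are all monotone in the same direction, and $\mathbf r(t)$ converges.

Put $d_k=\omega_k-\omega_{k+1}>0$. Then $W=\omega_M+\sum_kd_kS_k$, and

$$D(\mathbf a,\mathbf b)=\sum_{k<M}d_k\,|S_k(\mathbf a)-S_k(\mathbf b)|$$

is a metric on $\Delta$ that gives the usual topology. By (9), $W(t)$ moves monotonically toward $w^*$, and it never passes $w^*$. Since the increments of the $S_k$ share a sign, every $\mathbf r^*\in E$ satisfies

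$$D(\mathbf r(t),\mathbf r(0))=|W(t)-W(0)|\le|w^*-W(0)|\le D(\mathbf r^*,\mathbf r(0)).\tag{10}$$

Hence $D(\mathbf r(t),\mathbf r^*)\le2D(\mathbf r(0),\mathbf r^*)$ for all $t\ge0$. This proves Lyapunov stability of each point of $E$ and of $E$ itself.

### E.3 Location of the Limit

Suppose that $\mathbf r(0)$ occupies a pool with specification at least $w^*$ and a pool with specification at most $w^*$. This holds at interior states. It also holds near any $\mathbf r^*\in E$, because $w^*$ is an average of the specifications occupied in $\mathbf r^*$.

Let $W_\infty=\lim W(t)$. If $W_\infty<w^*$, take an occupied pool with $\omega_i\ge w^*$. Since $W(t)\le W_\infty$, equation (8) gives

$$\dot r_i/r_i\ge(w^*-W_\infty)\,g(W_\infty)>0,$$

so $r_i$ is unbounded, which is impossible. If $W_\infty>w^*$, an occupied pool with $\omega_i\le w^*$ gives the same inequality. Thus the limit lies in $E$, and $E$ is asymptotically stable.

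It remains to finish case 3. Let $\mathbf r(0)$ be interior with $W(0)<w^*$, and put $K=(w^*-\omega_M)/(\omega_1-w^*)>0$. For every $j$,

$$\frac{d}{dt}\log\bigl(r_jr_1^K\bigr)=\bigl[(\omega_j-W)+K(\omega_1-W)\bigr]g(W)\ge0.$$

So $r_j(t)\ge r_j(0)\,r_1(0)^K$, and the limit is interior. If $W(0)>w^*$, use $r_M^{1/K}$ in place of $r_1^K$. Each interior state in $E$ is its own limit, so these states are exactly the limits of interior trajectories.

Finally, the hyperplane $W=w^*$ strictly separates $\mathbf e_1$ from $\mathbf e_M$, so $E$ is a convex set of dimension $M-2$. For $M=2$ it is a single point, which is an asymptotically stable ESS by the above. For $M\ge3$, each of its points has other rest points of $E$ arbitrarily close, so none is asymptotically stable. By E.1, none is an ESS. $\blacksquare$
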